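# Tuning Regularization across Tasks via Uniform Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The regularization parameter of a convex learner is often chosen by minimizing validation loss over a sample of related tasks. Existing distribution-free guarantees require a number of tasks that grows with the dimension or the size of each task. We determine the minimax number of tasks for norm-bounded predictors and Lipschitz validation losses. Our main results are: (1) for the Euclidean penalty, $4/\varepsilon^2$ tasks give expected excess risk $\varepsilon$, for every convex training loss, in every dimension and over the whole range $\lambda>0$; (2) a norm penalty can be tuned to every accuracy if and only if the norm is uniformly convex, and the $\ell_q$ penalty needs $\Theta((q+\log\frac{q}{q-1})/\varepsilon^2)$ tasks; (3) the elastic net with $d$ features needs $\Theta(\min\{d,\log\kappa\}/\varepsilon^2)$ tasks, where $\kappa$ bounds the ratio of its two parameters. We also obtain matching bounds for logistic regression with both penalties when $d\ge\log\kappa$. All upper bounds are attained by empirical minimization, and all lower bounds hold for every tuning rule.

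## 1 Introduction

The support vector machine (SVM), least absolute deviations (LAD), logistic regression and the elastic net all depend on regularization parameters. A principled way to choose them is *data-driven tuning* [7]. One draws tasks from a distribution, trains on each, and selects the parameter with the least average validation loss. Cross-validation with repeated random splits is a special case. The basic statistical question is how many tasks this requires.

The question has mostly been studied through the pseudo-dimension. Balcan, Khodak, Sharma and Talwalkar [1] bounded it by $O(d^2)$ for the elastic net with $d$ features. Balcan, Nguyen and Sharma [2] improved this to $\Theta(d)$. For logistic regression with either an $\ell_1$ or an $\ell_2$ penalty, they gave a bound that grows with the number of examples per task. Recent work treats piecewise polynomial objectives [9, 11] and convex losses trained by Langevin updates [6], again with dimension-dependent bounds.

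Balcan, Goyal and Sharma [3] removed the growth with $d$ for least squares, under distributional assumptions on the examples within each task. As far as we know, it has remained open which regularizers admit guarantees that are both distribution-free and dimension-free, and what the optimal number of tasks is. Pseudo-dimension lower bounds do not decide this, since they count arbitrarily small oscillations of the loss. Placing a grid on the parameter does not decide it either, since the resulting bound grows with the parameter range.

In this paper, we answer these questions for norm penalties and for the elastic net. We use the usual normalization for dimension-free learning: predictors have norm at most one and validation losses are $1$-Lipschitz. The table gives the worst-case number of tasks needed for excess risk $\varepsilon$.

| Penalty | Training losses | Number of tasks |
|---|---|---|
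| Euclidean or kernel norm | all convex | $\Theta(1/\varepsilon^2)$ |
| $\ell_q$ or Schatten-$q$, $1<q<\infty$, $d\ge2$ | all convex | $\Theta\big((q+\log\frac q{q-1})/\varepsilon^2\big)$ |
| any norm that is not uniformly convex | hinge | infinite for small $\varepsilon$ |
| elastic net, parameter ratio at most $\kappa$ | least squares | $\Theta(\min\{d,\log\kappa\}/\varepsilon^2)$ |
| the same with $p$ groups of size at least $\log\kappa$ | least squares, logistic, or all convex | $\Theta(p\log\kappa/\varepsilon^2)$ |

For an arbitrary norm, we determine the minimax excess risk up to one logarithmic factor from its modulus of convexity.

The upper bounds rest on one observation. A solution can move along its path only by increasing its penalty, and the penalties of all tasks increase together. Their average therefore serves as a common clock for all the paths. A related effect is known for ordered *linear* smoothers in a single regression problem [5, 8]; our paths are nonlinear and differ between tasks. For the lower bounds, we construct explicit paths whose predictions follow prescribed sign patterns with a margin.

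Section 2 sets up the model. Section 3 estimates the movement of a path, and Section 4 derives the bounds for general norms. Sections 5 and 6 treat Euclidean penalties and the elastic net, and Section 7 concludes. The lemmas are proved in the appendix.

**Notation.** We write $[t]_+=\max\{t,0\}$, and $\mathrm{clip}_\gamma$ for the projection of $\mathbb R$ onto $[-\gamma,\gamma]$. The dual norm is $\|\cdot\|_*$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants. Statements with $\Theta(\cdot)$ have absolute constants and hold for $\varepsilon$ below an absolute constant. We assume the usual measurability and integrability of the quantities below.

## 2 Basics and Motivations

In this section, we define the tuning problem and reduce it to two geometric questions about paths.

Let $W$ be a reflexive Banach space, such as $\mathbb R^d$ with any norm or a reproducing kernel Hilbert space. A *task* is a pair $\tau=(f,h)$. The training loss $f:W\to[0,\infty)$ is continuous and convex. The validation loss $h:W\to\mathbb R$ need not be convex or related to $f$. Given a convex penalty $R$ and $\lambda\in\Lambda\subseteq(0,\infty)$, the learner returns
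$$
w_\tau(\lambda)\in\arg\min_{w\in W}\ f(w)+\lambda R(w). \tag{1}
$$
Ties may be broken in any fixed way. In Section 6, $\lambda$ will be a vector.

For a distribution $\mathcal D$ on tasks, the risk of $\lambda$ is $\mathcal L(\lambda)=\mathbb E_{\tau\sim\mathcal D}\,h(w_\tau(\lambda))$. A *tuning rule* sees $T$ independent tasks $(f_t,h_t)$, with paths $w_t$, and returns $\hat\lambda\in\Lambda$.

**Definition 1.** A task is *normalized* if $\|w_\tau(\lambda)\|\le1$ for all $\lambda\in\Lambda$ and $h$ is $1$-Lipschitz on the unit ball. The *minimax excess risk* of a class of tasks is
$$
\mathcal E_T=\inf_{\hat\lambda}\ \sup_{\mathcal D}\ \Big(\mathbb E\,\mathcal L(\hat\lambda)-\inf_{\lambda\in\Lambda}\mathcal L(\lambda)\Big),
$$
where $\mathcal D$ ranges over distributions on the class. The *sample complexity* is the least $T$ with $\mathcal E_T\le\varepsilon$.

When $R$ is a strictly increasing function of the norm, the norm condition holds as soon as $f$ has a minimizer in the unit ball.

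Empirical risk minimization (ERM) minimizes $\hat{\mathcal L}(\lambda)=\frac1T\sum_th_t(w_t(\lambda))$. If the minimum is not attained, an arbitrarily small tolerance is added to its bounds. With independent uniform signs $\epsilon_t$, symmetrization gives
$$
\mathbb E\,\mathcal L(\hat\lambda)-\inf_\lambda\mathcal L(\lambda)\le\mathbb E\sup_\lambda(\mathcal L-\hat{\mathcal L})(\lambda)\le\frac2T\,\mathbb E\sup_\lambda\sum_t\epsilon_th_t(w_t(\lambda)). \tag{2}
$$
Dudley's entropy bound turns (2) into the following standard statement.

**Lemma 2** (see [14]). *Give $\mathbb R^T$ the distance $T^{-1/2}\|a-a'\|_2$. Suppose that, for every sample, the set $\{(h_t(w_t(\lambda)))_{t\le T}:\lambda\in\Lambda\}$ has diameter at most $2$ and can be covered by $\mathcal N(\gamma)$ balls of radius $2\gamma$. Then the expected excess risk of ERM is at most*
$$
C\inf_{0\le\alpha\le1}\Big\{\alpha+\frac1{\sqrt T}\int_\alpha^1\sqrt{\log \mathcal N(\gamma)}\,d\gamma\Big\}.
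$$

For normalized tasks, it thus suffices to cover $\Lambda$ in the pseudometric
$$
\rho(\lambda,\lambda')=\Big(\frac1T\sum_t\|w_t(\lambda)-w_t(\lambda')\|^2\Big)^{1/2}\le2 .
$$

For lower bounds, we say that training losses $f_1,\dots,f_k$ are *shattered with margin $\gamma$* if there are $1$-Lipschitz functions $b_1,\dots,b_k$ with the following property. For every $s\in\{\pm1\}^k$, some $\lambda_s\in\Lambda$ satisfies $s_ib_i(w_i(\lambda_s))\ge\gamma$ for all $i$.

**Lemma 3.** *Suppose $f_1,\dots,f_k$ are shattered with margin $\gamma$. For $y=\pm1$, define the ramp loss $h_{i,y}=\gamma-y\,\mathrm{clip}_\gamma(b_i)$. Every class containing the tasks $(f_i,h_{i,y})$ satisfies*
$$
\mathcal E_T\ge\frac\gamma6\min\{1,\sqrt{k/T}\}.
$$

Both directions therefore depend on how often a path can move by a given distance.

## 3 Estimation of the Regularization Path

The *modulus of convexity* of the norm is
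$$
\delta(\gamma)=\inf\Big\{1-\Big\|\frac{u+v}2\Big\|:\ \|u\|,\|v\|\le1,\ \|u-v\|\ge\gamma\Big\},\qquad0<\gamma\le1 .
$$
The norm is *uniformly convex* if $\delta(\gamma)>0$ for every $\gamma$. Taking $\|u\|=1$ and $v=(1-\gamma)u$ shows that $\delta(\gamma)\le\gamma/2$. A *norm penalty* is $R(w)=\varphi(\|w\|)$, where $\varphi:[0,\infty)\to[0,\infty)$ is convex and strictly increasing with $\varphi(0)=0$.

The next theorem bounds the distance between two solutions by the change in their penalty. For SVM, its Euclidean case is the half-space estimate of Ogawa, Suzuki and Takeuchi [12]. That case also follows from the ball estimate of Wang, Wonka and Ye [15], who add the optimality conditions at two parameter values. We use this addition here and in Theorem 12.

**Theorem 4.** *Let $\lambda>\lambda'>0$, and let $w,w'$ solve (1) at $\lambda,\lambda'$. Then $R(w)\le R(u)$ for every $u$ in the segment $[w,w']$. Moreover:*

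1. *If $R$ is $1$-strongly convex, then $\|w-w'\|^2\le2(R(w')-R(w))$.*
2. *If $R$ is a norm penalty, $\|w'\|\le1$ and $\|w-w'\|\ge\gamma$, then $\|w'\|-\|w\|\ge\gamma\delta(\gamma)/2$.*

*Proof.* Optimality gives
$$
f(w)+\lambda R(w)\le f(w')+\lambda R(w'),\qquad f(w')+\lambda'R(w')\le f(w)+\lambda'R(w).
$$
Their sum yields $R(w)\le R(w')$, and the second inequality then yields $f(w')\le f(w)$. By convexity, $f(u)\le f(w)$ on the segment. Since $w$ is optimal at $\lambda$, this forces $R(u)\ge R(w)$.

For part 1, every $t\in(0,1)$ satisfies
$$
R(w)\le R(w+t(w'-w))\le(1-t)R(w)+tR(w')-\tfrac12t(1-t)\|w-w'\|^2 .
$$
Subtract $R(w)$, divide by $t$ and let $t\to0$.

For part 2, we have $\|w\|\le\|w'\|$, so $\|w'\|\ge\gamma/2$. The points $w/\|w'\|$ and $w'/\|w'\|$ lie in the unit ball at distance at least $\gamma$. Hence $\|w\|\le\|(w+w')/2\|\le(1-\delta(\gamma))\|w'\|$. ∎

## 4 The Proposed Bounds for General Norms

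Let $H(\gamma)=\log(1/\delta(\gamma))\in[\log2,\infty]$, and define
$$
e_T=\sup_{0<\gamma\le1}\gamma\min\big\{1,\sqrt{H(\gamma)/T}\big\}.
$$

**Theorem 5 (norm penalties).** *Let $R$ be any norm penalty and let $\Lambda=(0,\infty)$. For the class of normalized tasks,*
$$
c\,e_T\le\mathcal E_T\le C\inf_{0\le\alpha\le1}\Big\{\alpha+\frac1{\sqrt T}\int_\alpha^1\sqrt{H(\gamma)}\,d\gamma\Big\}\le C\,e_T\Big(1+\log\frac1{e_T}\Big).
$$
*ERM attains the upper bound. The lower bound already holds for SVM training losses and ramp validation losses.*

Here an *SVM loss* is $f(w)=\sum_l[1-x_l(w)]_+$, where each $x_l\in W^*$ is a feature vector multiplied by its label. The lower bound uses the following lemma. Its second part shows that one nearly flat segment of the unit sphere lets an SVM path follow any long sign pattern.

**Lemma 6.** *Let $R$ be a norm penalty.*

1. *There is an SVM loss, with all solutions in the unit ball, that is shattered with margin $1/4$.*
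2. *Let $N\ge2$, and suppose $\delta(\gamma)<\min\{\gamma/4,\ 1/(64N^2)\}$. There are $\lambda_1,\dots,\lambda_N>0$ and $b\in W^*$ with $\|b\|_*\le1$ such that the following holds. For every $\sigma\in\{\pm1\}^N$, some SVM loss with $N$ examples has all solutions in the unit ball and satisfies $\sigma_jb(w(\lambda_j))\ge\gamma/64$ for every $j$.*

Take $N=2^k$ and identify the indices $j$ with the vectors $s\in\{\pm1\}^k$. Applying part 2 to each pattern $s\mapsto s_i$ gives $k$ losses shattered with margin $\gamma/64$.

*Proof of Theorem 5.* We begin with the upper bound. Fix a sample and a value $\gamma$ with $\delta=\delta(\gamma)>0$. Let
$$
m(\lambda)=\frac1T\sum_t\|w_t(\lambda)\|\in[0,1].
$$
All summands are nonincreasing in $\lambda$, so their changes cannot cancel. Suppose $|m(\lambda)-m(\lambda')|\le\gamma^3\delta/3$. By part 2 of Theorem 4, at most a fraction $2\gamma^2/3$ of the tasks have $\|w_t(\lambda)-w_t(\lambda')\|\ge\gamma$. Therefore
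$$
\rho(\lambda,\lambda')^2\le\gamma^2+4\cdot\tfrac23\gamma^2\le4\gamma^2 .
$$
Partitioning $[0,1]$ into intervals of length at most $\gamma^3\delta/3$ gives $\mathcal N(\gamma)\le4/(\gamma^3\delta)\le\delta^{-4}$. Lemma 2 now gives the middle inequality.

For $\gamma>e_T$, the definition of $e_T$ implies $\sqrt{H(\gamma)/T}\le e_T/\gamma$. Choosing $\alpha=e_T$ proves the last inequality.

For the lower bound, fix $\gamma$ and distinguish three cases.

- Suppose $\delta(\gamma)\ge\gamma^2/256$. Then $\gamma^2H(\gamma)\le6$. Lemma 3 and part 1 of Lemma 6 give $\mathcal E_T\ge1/(24\sqrt T)\ge c\gamma\sqrt{H(\gamma)/T}$.
- Suppose $0<\delta(\gamma)<\gamma^2/256$. Let $k\ge1$ be the largest integer with $\delta(\gamma)<4^{-k-3}$. Then $H(\gamma)\le(k+4)\log4\le7k$. Part 2 of Lemma 6 applies with $N=2^k$, so $\mathcal E_T\ge\frac{\gamma}{384}\min\{1,\sqrt{k/T}\}$.
- Suppose $\delta(\gamma)=0$. The same argument applies with $k=T$.

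Taking the supremum over $\gamma$ finishes the proof. ∎

**Corollary 7 (characterization).** *In Theorem 5, $\mathcal E_T\to0$ if and only if the norm is uniformly convex. For the $\ell_1$ and $\ell_\infty$ norms on $\mathbb R^2$, we have $\mathcal E_T\ge c$ for every $T$.*

*Proof.* If the norm is uniformly convex, then $\mathcal E_T\le C(\alpha+\sqrt{H(\alpha)/T})$ with $H(\alpha)<\infty$ for every $\alpha\in(0,1]$. If $\delta(\gamma)=0$, then $e_T\ge\gamma$. Both named norms have $\delta(1)=0$. ∎

Tunability is thus not preserved by small distortions of the norm. The Euclidean disc can be tuned, while a symmetric polygon arbitrarily close to it cannot be tuned to every accuracy.

**Corollary 8 ($\ell_q$ penalties).** *Let $1<q<\infty$ and $d\ge2$. For the $\ell_q$ norm on $\mathbb R^d$, and for the Schatten-$q$ norm on $d\times d$ matrices, the sample complexity is*
$$
\Theta\Big(\frac{q+\log\frac q{q-1}}{\varepsilon^2}\Big).
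$$

*Proof.* Both norms satisfy $\delta(\gamma)\ge(q-1)\gamma^2/8$ for $q\le2$, and $\delta(\gamma)\ge(\gamma/2)^q/q$ for $q\ge2$ [4]. The upper bound follows from Theorem 5 with $\alpha=0$.

Both spaces contain the plane with the $\ell_q$ norm. For $q\le2$, the points $(1,0)$ and $(0,1)$ give $\delta(1)\le1-2^{-(q-1)/q}\le(q-1)/q$. For $q\ge2$, the points $((1-2^{-q})^{1/q},\pm\frac12)$ give $\delta(1)\le2^{-q}$. In either case $H(1)\ge c(q+\log\frac q{q-1})$, which gives the lower bound. ∎

## 5 Tuning Bounds for Euclidean Penalties

In this section, $W$ is a Hilbert space and $R(w)=\frac12\|w\|^2$. Section 5.1 gives an explicit constant and replaces normalization by a second moment. Section 5.2 compares the result with the pseudo-dimension approach.

### 5.1 Bounds for SVM, LAD and logistic regression

**Theorem 9 (Euclidean penalty).** *Let $\Lambda\subseteq(0,\infty)$ be arbitrary and let $B_\tau=\sup_{\lambda\in\Lambda}\|w_\tau(\lambda)\|$. Suppose $h$ is $L_\tau$-Lipschitz on the ball of radius $B_\tau$. Then ERM satisfies*
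$$
\mathbb E\,\mathcal L(\hat\lambda)-\inf_{\lambda\in\Lambda}\mathcal L(\lambda)\le2\sqrt{\frac{\mathbb E[L_\tau^2B_\tau^2]}T}.
$$
*For normalized tasks and $\Lambda=(0,\infty)$, we have $\frac1{24\sqrt T}\le\mathcal E_T\le\frac2{\sqrt T}$.*

*Proof.* Fix the sample, and put
$$
m(\lambda)=\sum_tL_t^2\|w_t(\lambda)\|^2,\qquad S=\sum_tL_t^2B_t^2 .
$$
Let $G_\lambda=\sum_t\xi_th_t(w_t(\lambda))$, where the $\xi_t$ are independent standard Gaussians. Part 1 of Theorem 4 gives
$$
\mathbb E(G_\lambda-G_{\lambda'})^2\le\sum_tL_t^2\|w_t(\lambda)-w_t(\lambda')\|^2\le|m(\lambda)-m(\lambda')| .
$$
The right side is the increment variance of a standard Brownian motion $Z$ between times $m(\lambda)$ and $m(\lambda')$.

The Sudakov–Fernique inequality [14] states that a centered Gaussian process with smaller increment variances has a smaller expected supremum. Together with the reflection principle, it gives
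$$
\mathbb E\sup_\lambda G_\lambda\le\mathbb E\max_{0\le u\le S}Z_u=\sqrt{2S/\pi}.
$$
Write $\xi_t=\epsilon_t|\xi_t|$ and recall that $\mathbb E|\xi_t|=\sqrt{2/\pi}$. Jensen's inequality then yields
$$
\mathbb E_\epsilon\sup_\lambda\sum_t\epsilon_th_t(w_t(\lambda))\le\sqrt S .
$$
Insert this into (2) and use $\mathbb E\sqrt S\le\sqrt{\mathbb ES}$. The lower bound follows from Lemma 3 and part 1 of Lemma 6. ∎

The hinge, absolute and logistic losses are $1$-Lipschitz in the prediction. This gives the following result.

**Corollary 10 (SVM, LAD and logistic regression).** *Consider any of these learners, linear or kernelized, validated by its own average loss. Suppose validation feature vectors have norm at most $L$ and solutions have norm at most $B$. Then $T\ge4L^2B^2/\varepsilon^2$ tasks give expected excess risk at most $\varepsilon$.*

For separable SVM tasks, $B$ can be taken to be the inverse of the smallest margin, with $\Lambda=(0,\infty)$. For any task and $\Lambda=[\lambda_{\min},\infty)$, Theorem 4 gives $B_\tau=\|w_\tau(\lambda_{\min})\|$.

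### 5.2 Comparison with the existing approach

Pseudo-dimension bounds assume that the validation loss is bounded. Under that additional assumption, the norm and the Lipschitz constant matter only logarithmically.

**Corollary 11 (bounded losses).** *Let $\dim W\ge2$, $\Lambda=(0,\infty)$ and $LB\ge1$. Consider tasks whose solutions have norm at most $B$ and whose validation losses are $L$-Lipschitz with values in $[0,1]$. The sample complexity is $\Theta(\log(2LB)/\varepsilon^2)$.*

*Proof.* Rescale so that $B=1$, and let $m(\lambda)=\frac1T\sum_t\|w_t(\lambda)\|^2$. The squared distance between two loss vectors is at most $L^2|m(\lambda)-m(\lambda')|$. Hence $\mathcal N(\gamma)\le\lceil L^2/\gamma^2\rceil$, and Lemma 2 gives the upper bound.

For $L<16$, the lower bound follows from part 1 of Lemma 6. Otherwise, take $\gamma=1/L$ and the largest $N=2^k\le L/8$. In a Hilbert space $\delta(\gamma)\le\gamma^2/4$, so part 2 applies. Multiply the ramp losses of Lemma 3 by $L$. They then take values in $[0,1/32]$ and give $\mathcal E_T\ge\frac1{384}\min\{1,\sqrt{k/T}\}$. ∎

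Letting $\gamma\to0$ in this construction shows that normalized SVM tasks of unrestricted size have *infinite* pseudo-dimension, even in the plane. Theorem 9 therefore cannot be obtained by improving a pseudo-dimension bound for this class. Conversely, the pseudo-dimension also applies to discontinuous validation losses, which our theorems do not cover.

## 6 Tuning Bounds for the Elastic Net

We now tune several parameters at once. Split the coordinates of $\mathbb R^d$ into $p$ groups, each of size at least $d_0$. Let $R_j(w)$ be the $\ell_1$ norm of group $j$, and consider
$$
w(\lambda)=\arg\min_w\ f(w)+\frac{\lambda_0}2\|w\|_2^2+\sum_{j=1}^p\lambda_jR_j(w).
$$
For $2\le\kappa\le\infty$, the parameter ranges over the cone
$$
\Lambda_\kappa=\{\lambda:\ \lambda_0>0,\ 0\le\lambda_j\le\kappa\lambda_0\text{ for }j=1,\dots,p\}.
$$
The ordinary elastic net has $p=1$ and $d_0=d$. In this section, tasks satisfy $\|w(\lambda)\|_1\le1$ on $\Lambda_\kappa$, and $h$ is $1$-Lipschitz in the Euclidean norm.

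**Theorem 12.** *For arbitrary convex training losses, ERM has expected excess risk at most $C\sqrt{p\log\kappa/T}$.*

*Proof.* Assume $\kappa<\infty$, and write $a_j=\lambda_j/\lambda_0$. The penalty $R_a=\frac12\|\cdot\|_2^2+\sum_ja_jR_j$ is $1$-strongly convex.

First fix $\lambda_0$, and let $w,w'$ be the solutions for $a,a'$. Each objective $f/\lambda_0+R_a$ exceeds its minimum by at least half the squared distance to its minimizer. Adding the two resulting inequalities gives
$$
\|w-w'\|_2^2\le\sum_j(a_j-a_j')(R_j(w')-R_j(w))\le2\|a-a'\|_\infty .
$$
Thus $a$ can be rounded to a grid of $\lceil\kappa/\gamma^2\rceil^p$ points while moving every solution by at most $\gamma$.

Next fix a grid point $a$ and vary $\lambda_0$. The average $m=\frac1T\sum_tR_a(w_t)$ lies in $[0,\kappa+\frac12]$. By part 1 of Theorem 4, $\rho^2$ is at most twice the change in $m$. Hence $\lceil(2\kappa+1)/\gamma^2\rceil$ balls of radius $\gamma$ cover this ray.

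Together these bounds give $\mathcal N(\gamma)\le(3\kappa/\gamma^2)^{p+1}$, and Lemma 2 applies. ∎

The proof also applies when $\lambda_0$ is restricted to any subset of $(0,\infty)$. If only $\|w(\lambda)\|_2\le1$ is assumed, dividing each $R_j$ by $\sqrt d$ gives the bound with $\kappa\sqrt d$ in place of $\kappa$.

Lasso paths can have exponentially many pieces [10], which underlies the pseudo-dimension lower bound in [2]. We need more: $2^k$ sign patterns with a *constant* margin, bounded solutions, and a parameter ratio of only $2^{O(k)}$.

**Lemma 13.** *Let $p=1$. Suppose either that $k=1$, or that $d\ge k+3$ and $\kappa\ge2^{10k+8}$. Then there are $k$ least-squares losses with the following properties.*

1. *Their solutions lie in the unit $\ell_1$ ball for all $\lambda_0>0$ and $\lambda_1\ge0$.*
2. *They are shattered with margin $1/104$ by parameters in $\Lambda_\kappa$ that share one value of $\lambda_0$.*

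*The same holds with logistic losses.*

When $\kappa$ is very large, the piecewise rational structure found in [1] gives a better cover than Theorem 12.

**Lemma 14.** *For $p=1$ and least-squares losses, one can take $\log \mathcal N(\gamma)\le C(d+\log(1/\gamma))$ for every $\kappa$.*

**Theorem 15 (elastic net).** *For least-squares losses, and also for logistic losses,*
$$
\mathcal E_T\ge c\min\Big\{1,\sqrt{\frac{p\min\{d_0,\log\kappa\}}T}\Big\}.
$$
*Consequently:*

1. *The ordinary least-squares elastic net has sample complexity $\Theta(\min\{d,\log\kappa\}/\varepsilon^2)$.*
2. *If $d_0\ge\log\kappa$, the sample complexity is $\Theta(p\log\kappa/\varepsilon^2)$ for least squares, for logistic regression, and for the class of all convex losses.*

*Proof.* Let
$$
k=\max\big\{1,\ \min\{d_0-3,\ \lfloor(\log_2\kappa-8)/10\rfloor\}\big\}\ge\tfrac1{28}\min\{d_0,\log\kappa\}.
$$
Place a copy of the $k$ losses of Lemma 13 in each group. A loss in group $j$ depends only on that group. Its solution therefore vanishes elsewhere and depends only on $(\lambda_0,\lambda_j)$.

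Since $\lambda_0$ is common, we may choose $\lambda_1,\dots,\lambda_p$ independently. All $pk$ losses are thus shattered, and Lemma 3 gives the lower bound. The upper bounds follow from Theorem 12, and from Lemmas 2 and 14. ∎

## 7 Conclusion

We have determined how many tasks are needed to tune Euclidean, $\ell_q$ and elastic net penalties for bounded predictors and Lipschitz validation losses. For norm penalties, uniform convexity is necessary and sufficient, and its modulus gives the rate up to a logarithmic factor. Two questions remain. One is whether a finer invariant of the norm removes that factor. The other is whether our lower bounds, which use ramp validation losses, keep their full strength for the mean squared error.

## Appendix A. Proof of Lemma 3

We use Assouad's hypercube argument. Let $\beta=\frac13\min\{1,\sqrt{k/T}\}$. For $s\in\{\pm1\}^k$, the distribution $\mathcal D_s$ draws $i$ uniformly, draws $y\in\{\pm1\}$ with mean $\beta s_i$, and returns $(f_i,h_{i,y})$.

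Put $u_i(\lambda)=\gamma^{-1}\mathrm{clip}_\gamma(b_i(w_i(\lambda)))\in[-1,1]$. The parameter $\lambda_s$ has $u_i=s_i$ for all $i$, so the excess risk of $\hat\lambda$ under $\mathcal D_s$ equals
$$
\frac{\beta\gamma}k\sum_i\big(1-s_iu_i(\hat\lambda)\big).
$$

Suppose $s$ and $s'$ differ only in coordinate $i$. The Kullback–Leibler divergence between their sample distributions is at most
$$
\frac Tk\,\beta\log\frac{1+\beta}{1-\beta}\le\frac{4T\beta^2}k\le\frac49 .
$$
By Pinsker's inequality, their total variation distance is below $1/2$. Thus the average of $\mathbb E[s_iu_i(\hat\lambda)]$ over this pair is at most $1/2$. Averaging over all $s$ gives excess risk at least $\beta\gamma/2$. ∎

## Appendix B. Proof of Lemma 6

**Part 1.** Choose $z\in W$ and $a\in W^*$ with $\|z\|=\|a\|_*=a(z)=1$, and let $f(w)=[1-a(w)]_+$. Comparing a solution with $z$ gives $\|w(\lambda)\|\le1$ and $f(w(\lambda))\le\lambda\varphi(1)$. Comparing it with $0$ gives $\varphi(\|w(\lambda)\|)\le1/\lambda$. Hence $a(w(\lambda))$ is at least $3/4$ for small $\lambda$ and at most $1/4$ for large $\lambda$. Take $b_1=a-\frac12$.

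**Part 2.** We first construct two functionals. Let $\eta=\min\{\gamma/4,1/(64N^2)\}$. Since $\delta(\gamma)<\eta$, there are $z,e\in W$ with
$$
\|z\pm e\|\le1,\qquad\|e\|\ge\gamma/2,\qquad\|z\|>1-\eta .
$$
By the Hahn–Banach theorem, choose unit functionals $a,b_0$ with $a(z)=\|z\|$ and $b_0(e)=\|e\|$. The two numbers $a(z\pm e)$ are at most $1$ and have average above $1-\eta$. Therefore
$$
1-2\eta<a(z\pm e)\le1,\qquad|a(e)|<\eta .
$$
Set $b=\frac12\big(b_0-\frac{b_0(z)}{\|z\|}a\big)$. Then $\|b\|_*\le1$, $b(z)=0$ and $b(e)\ge\gamma/8$.

We next define the training set. Let $\theta=1/(4N)$ and $\sigma_0=0$. For $l=1,\dots,N$, put
$$
p_l=2+\frac{2l-1}N,\qquad x_l=p_l\,a+\theta(\sigma_l-\sigma_{l-1})\frac b{b(e)},
$$
and let $f(w)=\sum_l[1-x_l(w)]_+$. Since $x_l(z)\ge2(1-\eta)\ge1$, we have $f(z)=0$. All solutions therefore have norm at most $\|z\|\le1$.

Fix $j$, and define
$$
r_j=\frac1{2+2j/N}\ge\frac14,\qquad z_j=r_j(z+\sigma_je),\qquad P_j=\sum_{l\le j}p_l\le4N .
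$$
Then $\|z_j\|\le r_j$, and
$$
\Big|\frac{x_l(z_j)}{r_j}-p_l\Big|\le8\eta+2\theta\le\frac1N,\qquad\frac1{r_j}-p_l=\frac{2(j-l)+1}N .
$$
Thus $x_l(z_j)\le1$ for $l\le j$, and $x_l(z_j)\ge1$ for $l>j$. It follows that the affine function
$$
A_j(w)=\sum_{l\le j}(1-x_l(w))=j-P_j\,a(w)-\theta\sigma_j\frac{b(w)}{b(e)}
$$
satisfies $A_j\le f$ everywhere, with equality at $z_j$.

Finally, let $\lambda_j=P_j/\varphi'(r_j)$, where $\varphi'(r_j)>0$ is the right derivative. This value does not depend on $\sigma$. Any solution $w$ at $\lambda_j$ satisfies
$$
A_j(w)+\lambda_j\varphi(\|w\|)\le A_j(z_j)+\lambda_j\varphi(r_j).
$$
By convexity of $\varphi$ and the bound on $a(z\pm e)$,
$$
\lambda_j\big(\varphi(\|w\|)-\varphi(r_j)\big)\ge P_j(a(w)-r_j),\qquad A_j(z_j)\le j-P_jr_j(1-2\eta)-\theta r_j .
$$
When these are substituted, the terms in $a(w)$ cancel, and we obtain
$$
\sigma_j\frac{b(w)}{b(e)}\ge r_j\Big(1-\frac{2\eta P_j}\theta\Big)\ge\frac{r_j}2\ge\frac18 .
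$$
Hence $\sigma_jb(w)\ge\gamma/64$. ∎

## Appendix C. Proof of Lemma 13

We first construct least-squares losses with margin at least $1/52$ and solutions of $\ell_1$ norm at most $12/13$. Unused coordinates vanish in every solution, so we omit them.

For $k=1$, take $f(w)=\frac12(w-\frac12)^2$ in one variable. All solutions lie in $[0,\frac12]$. With $\lambda_0=1$, the choices $\lambda_1=0$ and $\lambda_1=1$ give $w=\frac14$ and $w=0$. Take $b_1(w)=w-\frac18$. Steps 1–4 treat the remaining case.

**Step 1: a Lasso path through $2^k$ orthants.** Index coordinates by $0,\dots,k$. Define
$$
D=\mathrm{diag}(32^{-i}),\qquad K_{ii}=\tfrac12,\qquad K_{ij}=8^{-|i-j|}\ (i\ne j),\qquad Q=DKD,\qquad g_i=256^{-i}.
$$
The off-diagonal row sums of $K$ are below $2/7$, so $K\succeq I/5$. For $i\ne j$, we have $Q_{ij}=4^{-i-j}64^{-\max\{i,j\}}$.

Given $s_1,\dots,s_k\in\{\pm1\}$, set $s_0=1$ and
$$
\mu_s=\Big(\sum_{j=0}^ks_j4^{-j}\Big)^{-1}\in\big(\tfrac34,\tfrac32\big),\qquad v_s=g-\mu_sQs .
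$$
Direct substitution gives
$$
\frac{[v_s]_i}{\mu_s}=4^{-i}\Big(\tfrac12s_i4^{-i}64^{-i}+\sum_{j>i}s_j4^{-j}(64^{-i}-64^{-j})\Big).
$$
The sum has absolute value at most $\frac134^{-i}64^{-i}$. Therefore $v_s$ has sign vector $s$.

**Step 2: amplification.** Add two variables, and write $w=(v,u_+,u_-)$. For $i=1,\dots,k$, let
$$
f_i(w)=\tfrac12(v-g)^TQ^{-1}(v-g)+\tfrac12(u_++u_--3)^2+\tfrac\nu2\big(u_+-u_--[Q^{-1}(g-v)]_i\big)^2,
$$
where $\nu=32^{-2k}$. This is a least-squares loss with an invertible square design.

Let $w_s$ have components $v=v_s$ and $u_\pm=(3-\mu_s\pm\mu_ss_i)/2>0$. The last square vanishes at $w_s$, so $\nabla f_i(w_s)=-\mu_s\,\mathrm{sign}(w_s)$. Hence $w_s$ minimizes $F=f_i+\mu_s\|\cdot\|_1$, and it satisfies $u_+-u_-=\mu_ss_i$.

**Step 3: boundedness.** The loss $f_i$ vanishes at $w^\circ=(g,\frac32,\frac32)$, and $\|w^\circ\|_1\le4.01$. Any elastic net or Lasso solution $w$ has penalty at most that of $w^\circ$. This implies $\|w\|_2\le4.01$, because otherwise both norms of $w$ would exceed those of $w^\circ$. In particular, $|u_+|+|u_-|\le5.7$.

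Since $\|D^{-1}g\|_2^2\le64/63$, we have $g^TQ^{-1}g\le6$ and $\nu[Q^{-1}g]_i^2\le26$. Comparison with $0$ gives $2f_i(w)\le2f_i(0)\le41$. By Cauchy–Schwarz,
$$
|v_j-g_j|\le\sqrt{41\,Q_{jj}}\le5\cdot32^{-j}.
$$
Thus $\|v\|_1\le6.2$ and $\|w\|_1\le12$.

**Step 4: the ridge term.** Let $\lambda_0=2^{-11}\nu$, and let $w_s+\Delta$ minimize $F+\frac{\lambda_0}2\|\cdot\|_2^2$. As $f_i$ is quadratic and $w_s$ minimizes $F$,
$$
\Delta^T\nabla^2f_i\,\Delta\le2\big(F(w_s+\Delta)-F(w_s)\big)\le\lambda_0\|w_s\|_2^2\le17\lambda_0 .
$$
Let $\Delta_v$ be the change in $v$, and let $\Delta_u$ be the change in $u_+-u_-$. The left side is at least $E_1+E_2$, where
$$
E_1=\Delta_v^TQ^{-1}\Delta_v,\qquad E_2=\nu\big(\Delta_u+[Q^{-1}\Delta_v]_i\big)^2 .
$$
Moreover, $[Q^{-1}\Delta_v]_i^2\le[Q^{-1}]_{ii}E_1\le5E_1/\nu$. Consequently,
$$
\Delta_u^2\le\frac{(\sqrt{5E_1}+\sqrt{E_2})^2}\nu\le\frac{6(E_1+E_2)}\nu\le\frac{102}{2^{11}}<\frac1{16}.
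$$
The elastic net solution therefore has $s_i(u_+-u_-)\ge\frac12$.

Now divide all responses and $\lambda_1$ by $13$, which divides every solution by $13$. The $1$-Lipschitz function $b_i(w)=(u_+-u_-)/2$ then gives margin $1/52$. The parameter ratio is $\mu_s/(13\lambda_0)\le2^{10k+8}$.

**Step 5: logistic losses.** Write any of the losses above as $f(w)=\frac12\|Aw-y\|_2^2$, with $A$ invertible. For each row $a_r$ of $A$, take the labeled examples $(\zeta a_r,+1)$ and $(\zeta a_r,-1)$. Add the example $(\zeta^2A^Ty,+1)$. By Taylor expansion, their total logistic loss is
$$
\text{constant}+\tfrac12\zeta^2f(w)+O(\zeta^4)
$$
uniformly on bounded sets. Subtracting the constant and multiplying by $2/\zeta^2$ gives a convex function $f_\zeta$ that converges to $f$ uniformly on the Euclidean ball of radius $2$.

Let $f$ be $\omega$-strongly convex, and fix $0<r\le1$. Choose $\zeta$ so that $|f_\zeta-f|<\omega r^2/4$ on that ball. For any parameter, let $w$ be the solution for $f$. The penalized objective for $f_\zeta$ is larger on the sphere of radius $r$ about $w$ than at $w$. By convexity, its minimizer lies within distance $r$ of $w$.

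This estimate is uniform in the parameter. For small $r$, it preserves the $\ell_1$ bound $1$ and the margin $1/104$. We use one $\zeta$ for all $k$ losses and multiply all parameters by $\zeta^2/2$, which preserves $\Lambda_\kappa$. ∎

## Appendix D. Proof of Lemma 14

Suppose $M\ge2$ parameters have pairwise $\rho$-distances above $\gamma$. For each pair, at least a fraction $\gamma^2/6$ of the tasks have solutions more than $\gamma/2$ apart.

Draw $n=\lceil12\gamma^{-2}\log M\rceil$ tasks independently and uniformly from the sample. A given pair is separated by none of them with probability at most $M^{-2}$. Hence some choice of $n$ tasks separates every pair by more than $\gamma/(2\sqrt d)$ in some coordinate.

Fix one such task, with loss $\frac12\|Xw-y\|_2^2$. For $s\in\{-1,0,1\}^d$ with support $J$, the solution has sign vector $s$ exactly when
$$
w_J=(X_J^TX_J+\lambda_0I)^{-1}(X_J^Ty-\lambda_1s_J),\qquad w_{J^c}=0
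$$
satisfies $s_jw_j>0$ on $J$ and $|[X^T(y-Xw)]_j|\le\lambda_1$ off $J$. After clearing the positive determinant, these are at most $2d$ polynomial inequalities in $(\lambda_0,\lambda_1)$, each of degree at most $d+1$.

Also compare each $w_j$ with every multiple of $\gamma/(2\sqrt d)$ in $[-1,1]$. This adds at most $5d^{3/2}/\gamma$ polynomials with the same degree bound.

Over all $n$ tasks and all $3^d$ sign vectors, the signs of these polynomials locate every coordinate of every solution relative to the grid. The $M$ parameters therefore give distinct sign patterns. A family of $m$ polynomials of degree at most $d+1$ in two variables has at most $(Cm(d+1))^2$ sign patterns [13]. Thus
$$
M\le\big(C^d\gamma^{-3}\log M\big)^2,
$$
which implies $\log M\le C(d+\log(1/\gamma))$. A maximal separated set is a cover, so the lemma follows. ∎
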